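# Stable Counterexamples in Quasiconvex Minimization on a Locally Finite Union of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The existence theorem of Aussel and Ye for quasiconvex minimization on a locally finite union of convex sets requires the junctions of the pieces to lie in a weakly compact subset of the union. We show that perturbing the data cannot, in general, replace this hypothesis. In $c_0$, in $L_1$ and in every dual Banach space without the Radon–Nikodým property, we construct a closed bounded locally finite union of segments and a bounded Lipschitz quasiconvex function with no local minimizer on it. None appears after any sufficiently $C^{1,1}$-small change of variable followed by the addition of any continuous linear functional. For a lower semicontinuous convex objective with finite infimum on a closed subset of an arbitrary Banach space, we prove that such an example needs continuum many convex pieces. This bound is attained.

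**Keywords** Quasiconvex programming · Nonexistence results · Nonconvex constraint set · Variational principles

## 1 Introduction

We study the perturbed problem

$$(\mathrm P_{T,x^*})\qquad \min\ f(Tx)+\langle x^*,x\rangle,\qquad \text{s.t. } x\in C.$$

Here $f$ is a quasiconvex function on a real Banach space $X$, the set $C$ is a locally finite union of closed convex sets, $T$ is a map close to the identity, and $x^*\in X^*$. The question is whether $T$ and $x^*$ can always be chosen so that a local solution exists.

In Aussel–Ye [2, Theorem 3.1], which continues [1], the unperturbed problem was shown to have a local solution. Besides conditions on $f$ and on the individual pieces, it is assumed there that the junctions of the pieces lie in a weakly compact subset of $C$. The need for this assumption is illustrated in [2, Example 3.2] with an objective that is unbounded below on $C$. For bounded problems, one expects a small perturbation to make up for the lack of compactness. Stegall's principle [14] confirms this when $C$ is closed and bounded and $X$ has the Radon–Nikodým property (RNP). The Brøndsted–Rockafellar theorem [6] confirms it in every Banach space when $f$ and $C$ are closed and convex.

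In the negative direction, Huff–Morris [11] found in every space without the RNP a closed bounded set with no extreme point, and one on which no nonzero functional attains its infimum. Bourgain [4] obtained weakly closed bounded sets with no extreme point. In Edelstein–Thompson [8], a convex body of $c_0$ was constructed in which no exterior point has a nearest point. These results concern extreme points and global solutions. They do not decide the question above, where local solutions suffice, the set is locally a finite union of convex sets, and two kinds of perturbation act together.

We show that the answer depends on whether the objective is convex or only quasiconvex. In a class of spaces containing $c_0$, $L_1$ and all dual spaces without the RNP, we construct a closed bounded union of segments and a bounded Lipschitz quasiconvex $f$ for which $(\mathrm P_{T,x^*})$ has no local solution. This holds for every $x^*$ and every $T$ in a fixed $C^{1,1}$-neighborhood of the identity (Theorem 3.1). On the other hand, let $f$ be lower semicontinuous and convex, with finite infimum on a closed set $C$. Then, in every Banach space, a small $x^*$ produces a local solution as soon as $C$ is locally a union of fewer than continuum many convex sets (Theorem 4.1 and Corollary 4.1).

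Section 2 introduces the perturbations and the constraint set. The counterexample is built in Sect. 3 and the lower bound on the number of pieces is proved in Sect. 4. Consequences for disjunctive and bilevel programming are drawn in Sect. 5.

## 2 Preliminaries and Definitions

We write $B(x,r)$ for the open ball and $\mathfrak c$ for the cardinality of the continuum. Local minimizers refer to the norm topology and need not be strict. A function is *quasiconvex* if its sublevel sets are convex. A nondecreasing function of a convex function is quasiconvex, and so is a supremum of quasiconvex functions. As in [2], a union of sets is *locally finite* if it coincides with a finite subunion near each of its points.

**Definition 2.1** An *$\varepsilon$-deformation* of $C\subset X$ is a differentiable map $T$ from a neighborhood of $C$ to $X$ such that, for all $x,y\in C$,

$$\|Tx-x\|\le\varepsilon,\qquad \|T'(x)-\mathrm{Id}\|\le\varepsilon,\qquad \|T'(x)-T'(y)\|\le\varepsilon\|x-y\|.$$

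If $C$ is bounded, every continuous affine map close enough to the identity is an $\varepsilon$-deformation.

Let $\mathcal T$ be the set of finite sequences of signs, including the empty sequence. The length of $s$ is $|s|$, its children are $s+$ and $s-$, and $t\succeq s$ means that $t$ extends or equals $s$.

**Definition 2.2** A *biorthogonal tree* in $X$ is a family $(d_s,h_s)_{s\in\mathcal T}$ in $X\times X^*$ such that $h_s(d_t)=\delta_{st}$, the functionals $h_s$ are uniformly bounded, and the points

$$x_\emptyset=0,\qquad x_{s\pm}=x_s\pm d_s$$

form a bounded set.

Known factorization theorems supply such trees.

**Proposition 2.1** *The space $X$ has a biorthogonal tree in each of the following cases:*

(i) *$X$ contains an isomorphic copy of $c_0$ or $L_1$.*

(ii) *Some bounded operator from $L_1$ to $X$ is not completely continuous.*

(iii) *$X$ is a dual space without the RNP.*

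*Proof* Let $\chi_s$, $s\in\mathcal T$, be the Haar functions of mean zero, normalized in $L_\infty$.

(i) In $c_0(\mathcal T)$, take the unit vectors and the coordinate functionals. In $L_1$, take $d_s=2^{|s|}\chi_s$ and $h_s=\chi_s$. Then $1+x_s$ is a probability density, so $\|x_s\|\le2$. Trees pass to larger spaces by the Hahn–Banach theorem.

(ii) Let $w_n$ be the Rademacher functions. By Girardi–Johnson [10, Corollary 4], the operator $g\mapsto(\int w_ng)_n$ from $L_1$ to $\ell_\infty$ factors through every operator on $L_1$ which is not completely continuous. Hence there are an operator $S:L_1\to X$ and a bounded sequence $(y_n^*)$ with $\langle y_n^*,Sg\rangle=\int w_ng$. If $E$ is a finite union of dyadic intervals, the sequence $S(w_n1_E/|E|)$ is weakly null, and its norms have a positive lower bound independent of $E$.

Enumerate $\mathcal T$ with parents before children and put $E_\emptyset=[0,1]$. By Mazur's selection procedure, we can choose indices $n_s$ successively so that the sets $E_{s\pm}=E_s\cap\{w_{n_s}=\pm1\}$ halve $E_s$ and the vectors $d_s=S(w_{n_s}1_{E_s}/|E_s|)$ form a basic sequence. Their coefficient functionals have uniformly bounded extensions to $X$, and $x_s=S(1_{E_s}/|E_s|-1)$ is bounded.

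(iii) Let $X=Y^*$. Then $Y$ has a separable subspace with nonseparable dual. By Stegall's theorem ([13]; see [7, Theorem 1.1]), the operator from $\ell_1(\mathcal T)$ to $L_\infty$ sending the unit vector $e_s$ to $\chi_s$ factors through any such space. Since $L_\infty$ is injective, there are operators $U:\ell_1(\mathcal T)\to Y$ and $V:Y\to L_\infty$ with $VUe_s=\chi_s$. Take $d_s=V^*(2^{|s|}\chi_s)$ and $h_s=Ue_s\in Y\subset X^*$. □

Given a biorthogonal tree, we rescale it so that $\|h_s\|\le1$ for all $s$, and we set

$$p_s(\tau)=x_s+\tau d_s,\qquad I_s=p_s([-1,1]),\qquad C=\bigcup_{s\in\mathcal T}I_s. \tag{1}$$

Biorthogonality gives

$$h_s(p_t(\tau))=\begin{cases}\tau,& t=s,\\ \pm1,& t\succeq s\pm,\\ 0,& t\not\succeq s.\end{cases} \tag{2}$$

**Lemma 2.1** *The set $C$ is closed, bounded and connected. Every ball of radius $1/3$ meets at most two of the segments $I_s$. Every point of $C$ is of the form $p_s(\tau)$ with $|\tau|<1$.*

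*Proof* Let $s\ne t$, neither being the parent of the other. If they are incomparable and $v$ is their longest common initial part, then $h_v$ equals $1$ on one of $I_s,I_t$ and $-1$ on the other. If $t\succeq s$ and $v$ is the child of $s$ leading to $t$, then $h_v=0$ on $I_s$ and $|h_v|=1$ on $I_t$. In both cases,

$$\operatorname{dist}(I_s,I_t)\ge1. \tag{3}$$

A tree has no triangle, so the assertion on balls follows, and $C$ is closed. Boundedness is clear. The other assertions follow from $p_s(\pm1)=p_{s\pm}(0)$. □

## 3 Main Nonexistence Result

**Theorem 3.1** *Let $X$ have a biorthogonal tree and let $C$ be given by (1). There exist a bounded Lipschitz quasiconvex function $f:X\to\mathbb R$ and $\varepsilon>0$ such that, for every $\varepsilon$-deformation $T$ of $C$, the function $f\circ T$ is strictly concave on each segment $I_s$. Consequently, problem $(\mathrm P_{T,x^*})$ has no local solution, for any such $T$ and any $x^*\in X^*$.*

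**Remark 3.1**

(a) The pieces are compact and $f$ is continuous. Thus all hypotheses of [2, Theorem 3.1] hold, except the one on the junctions. The junctions are the points $x_s$, $s\neq\emptyset$, and they form a closed bounded set.

(b) For the tree of unit vectors in $c_0(\mathcal T)$, the set $C$ is even weakly closed. Indeed, it is described by the conditions $|x(s)|\le1$ and $x(t)(x(s)\mp1)=0$ for $t\succeq s\pm$.

(c) Taking $T$ affine, we see that no function $f+x^*$ has a local minimizer on any image of $C$ under an affine map close enough to the identity.

Among dual spaces, the theorem is optimal.

**Corollary 3.1** *A dual Banach space $X$ has the RNP if and only if the following holds. For every nonempty closed bounded locally finite union $C$ of compact convex sets, every bounded Lipschitz quasiconvex $f$ and every $\varepsilon>0$, problem $(\mathrm P_{T,x^*})$ has a local solution for some $\varepsilon$-deformation $T$ and some $x^*\in X^*$.*

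*Proof* Under the RNP, Stegall's principle [14] states that a bounded lower semicontinuous function on a nonempty closed bounded set attains its infimum after an arbitrarily small linear perturbation. The converse follows from Proposition 2.1(iii) and Theorem 3.1. □

Some spaces without the RNP contain no bounded separated dyadic tree [5]. We do not know whether Corollary 3.1 extends to all Banach spaces.

The difficulty in Theorem 3.1 is that $\varepsilon$ does not depend on $s$, while the oscillation of $f$ on $I_s$ will tend to zero as $|s|\to\infty$. We cut $C$ into cells, one around each $x_s$, and attach to each cell a monotone function of a smooth convex function. We then show that these functions do not interfere with each other on a uniform neighborhood of $C$. The regularized maximum and the exponential rescaling used below are standard devices.

### 3.1 Construction of the Objective

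**A smooth maximum.** Let $\mu:\mathbb R^3\to\mathbb R$ be the convolution of $\max\{\xi_1,\xi_2,\xi_3\}$ with a smooth even probability density supported in $[-\frac1{100},\frac1{100}]^3$. Then $\mu$ is smooth and convex, and its derivatives of each positive order are bounded. Its first partial derivatives are nonnegative and have sum $1$. Moreover,

$$\max_i\xi_i\le\mu(\xi)\le\max_i\xi_i+\tfrac1{100},$$

and $\mu(\xi)=\xi_i$ whenever $\xi_i$ exceeds both other coordinates by at least $\frac1{50}$.

The function $\lambda(\tau)=\mu(\tau,\,4\tau-\frac32,\,\frac\tau2-\frac14)$ satisfies $\lambda'\ge\frac12$, and $\lambda''$ is bounded. Fix $N\ge1$ such that

$$\lambda''-N(\lambda')^2\le-1. \tag{4}$$

**The constants.** For $0<\rho\le\frac1{100}$, let $\alpha,\beta$ solve

$$\alpha=-\tfrac34+\tfrac\rho2\beta,\qquad \beta=\tfrac52+4\rho\alpha.$$

Then $-\frac45<\alpha<-\frac12$ and $2<\beta<3$. Put

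$$\varphi(\xi)=\frac{e^{-N\alpha}-e^{-N\xi}}{e^{-N\alpha}-e^{-N\beta}},\qquad 
\kappa_+=4\rho\,\frac{\varphi'(\beta)}{\varphi'(\alpha)},\qquad 
\kappa_-=\frac\rho2\,\frac{\varphi'(\alpha)}{\varphi'(\beta)}. \tag{5}$$

There is $M\ge1$, independent of $\rho$, with $1/M\le\varphi'\le M$ on $[\alpha,\beta]$. Hence $\kappa=\max\{\kappa_+,\kappa_-\}\le4M^2\rho$. We fix $\rho$ so small that

$$\kappa\le\tfrac12,\qquad 8M\kappa^2\le\rho. \tag{6}$$

**The convex functions.** Define affine functions on $X$ by

$$k_\emptyset=0,\qquad k_{s+}=h_s-1,\qquad k_{s-}=k_s,$$

$$L_\emptyset=h_\emptyset,\qquad L_{s+}=h_{s+}+\frac{h_s-1}{\rho},\qquad L_{s-}=h_{s-}+\frac{h_s+1}{\rho}+\frac{4k_s}{\rho^2},$$

$$P_s=4h_s-\frac32+4\rho h_{s+},\qquad Q_s=\frac{h_s}2-\frac14+\frac\rho2h_{s-}+\frac{2k_s}{\rho}.$$

By the choice of $\alpha$ and $\beta$, the following identities hold on all of $X$:

$$P_s-\beta=4\rho\,(L_{s+}-\alpha),\qquad Q_s-\alpha=\tfrac\rho2\,(L_{s-}-\beta). \tag{7}$$

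From (2), we obtain

$$k_s=0\quad\text{and}\quad L_s=h_s\qquad\text{on } I_t,\ \text{ for all } t\succeq s. \tag{8}$$

The functions $\Lambda_s=\mu(L_s,P_s,Q_s)$ are convex, and

$$\Lambda_s(p_s(\tau))=\lambda(\tau),\qquad L_{s\pm}(p_s(\tau))=(\tau\mp1)/\rho. \tag{9}$$

All the functions $L_s,P_s,Q_s,\Lambda_s$ have a common Lipschitz constant. Fix $\delta>0$ such that each of them varies by at most $\rho/4$ between points at distance at most $\delta$.

**The levels.** Define intervals $[a_s,b_s]$ of length $r_s$ by

$$[a_\emptyset,b_\emptyset]=[0,1],\qquad r_{s\pm}=\kappa_\pm r_s,\qquad a_{s+}=b_s,\qquad b_{s-}=a_s.$$

Since $\kappa\le\frac12$, summing a geometric series gives

$$[a_t,b_t]\subset[a_s-r_s,\,b_s+r_s]\qquad\text{for } t\succeq s. \tag{10}$$

In particular, all these intervals lie in $[-1,2]$.

**The objective.** Let $K=12M/\rho$ and

$$\Gamma_s(\xi)=\begin{cases}a_s+K(\xi-\alpha),&\xi\le\alpha,\\ a_s+r_s\varphi(\xi),&\alpha\le\xi\le\beta,\\ b_s,&\xi\ge\beta.\end{cases}$$

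Set

$$F_s=\Gamma_s\circ\Lambda_s,\qquad f=\max\Big\{-1,\ \sup_{s\in\mathcal T}F_s\Big\}.$$

Each $\Gamma_s$ is nondecreasing and $K$-Lipschitz. Therefore $f$ is quasiconvex and Lipschitz, with values in $[-1,2]$.

### 3.2 Localization and Proof of the Theorem

Put $\theta_+=1+\rho\alpha$ and $\theta_-=-1+\rho\beta$. The *stem* of $s+$ is $p_s([\theta_+,1])$, the stem of $s-$ is $p_s([-1,\theta_-])$, and the stem of $\emptyset$ is empty. The *cell* $Y_s$ is the union of $p_s([\theta_-,\theta_+])$ and the stem of $s$. By (2), on $Y_t$ we have

$$h_s\in\begin{cases}[\theta_+,1],&t\succeq s+,\\ [-1,\theta_-],&t\succeq s-,\\ [\theta_-,\theta_+],&t=s,\\ \{0\},&t\not\succeq s.\end{cases} \tag{11}$$

Say that one of $L_s,P_s,Q_s$ *dominates* at a point $q$ if it exceeds the other two there by at least $\frac1{10}$. In that case, it coincides with $\Lambda_s$ at all points within distance $\delta$ of $q$.

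**Lemma 3.1** *The function $L_s$ dominates on the stem of $s$. On the cell $Y_t$, the function $P_s$ dominates if $t\succeq s+$, and $Q_s$ dominates if $t\succeq s-$.*

*Proof* On the stem of $s$, we have $P_s=-\frac32$. If $s$ ends with $+$, then $\alpha\le L_s\le0$ and $Q_s=2L_s-\frac14$ there. If $s$ ends with $-$, then $L_s\ge0$ and $Q_s=-\frac14$ there. This proves the first assertion.

For the others, use (8) and (11). If $t\succeq s+$, then $P_s\ge2$ and $L_s,Q_s\le1$ on $Y_t$. If $t\succeq s-$, then $Q_s\ge-\frac34-\frac\rho2$, $L_s\le-1+3\rho$ and $P_s\le-5$ on $Y_t$. □

**Proposition 3.1** *If $\operatorname{dist}(x,Y_t)\le\delta$ and $\alpha\le\Lambda_t(x)\le\beta$, then*

$$f(x)=a_t+r_t\varphi(\Lambda_t(x)).$$

*Proof* Choose $q\in Y_t$ with $\|x-q\|\le\delta$. Since $F_t(x)\ge a_t\ge-1$, we must show that $F_s(x)\le F_t(x)$ for every $s\ne t$. Each of the following conditions is sufficient:

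(A) $b_s\le a_t$.

(B) $\Lambda_s(q)\le\alpha-\rho/2$.

(C) $a_s=b_t$ and $\Lambda_s(x)-\alpha\le\frac\rho2(\Lambda_t(x)-\beta)$.

This is clear for (A). Condition (B) gives $F_s(x)\le2-K\rho/4\le-1$. Condition (C) gives

$$F_s(x)\le b_t-6M(\beta-\Lambda_t(x))\le F_t(x),$$

because $r_t\varphi'\le M$ on $[\alpha,\beta]$. We distinguish four cases.

*Case 1: $t\succeq s+$.* If $t=s+$, then (A) holds. If $t\succeq s{+}{+}$, then (10) gives $a_t\ge b_s+r_{s+}-r_{s++}\ge b_s$, which is again (A).

Let $t\succeq s{+}{-}$. Then $L_{s+}(q)=h_{s+}(q)\le\theta_-\le\alpha-\frac18$. By Lemma 3.1 and (7), $\Lambda_s(q)=P_s(q)\le\beta-\rho/2$, so $\Lambda_s(x)\le\beta-\rho/4$. Using (6), (10) and $b_{s+-}=b_s$, we get

$$F_s(x)\le b_s-\frac{\rho\, r_s}{4M}\le b_s-2r_{s+-}=a_{s+-}-r_{s+-}\le a_t.$$

*Case 2: $t\succeq s-$.* By Lemma 3.1 and (7), the equality $\Lambda_s-\alpha=\frac\rho2(L_{s-}-\beta)$ holds at both $q$ and $x$. If $t=s-$, then (C) follows from $L_t\le\Lambda_t$. Otherwise, $L_{s-}(q)=h_{s-}(q)\le1$, and (B) holds.

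*Case 3: $t\not\succeq s$ and $s=v+$.* Put $\ell=(h_v(q)-1)/\rho\le0$. By (11),

$$(L_s,P_s,Q_s)(q)=\big(\ell,\ -\tfrac32,\ 2\ell-\tfrac14\big).$$

If $\ell\le-1$, then $\Lambda_s(q)\le-\frac{99}{100}$, and (B) holds. If $\ell>-1$, then $h_v(q)>0$, so $t=v$ by (11), and $a_s=b_t$. Moreover, $L_s$ dominates at $q$. Hence (7) gives

$$\Lambda_s(x)-\alpha=\frac{P_t(x)-\beta}{4\rho}\le\frac{\Lambda_t(x)-\beta}{4\rho}\le\frac\rho2(\Lambda_t(x)-\beta),$$

and (C) holds.

*Case 4: $t\not\succeq s$ and $s=v-$.* Let $u$ be obtained from $s$ by deleting all its final minus signs.

Suppose first that $t\succeq u$, and let $w$ be the longest common initial part of $s$ and $t$. Then $t=w$ or $t\succeq w+$, so $a_t\ge a_w$ by (10). Since $s$ consists of $w$ followed by at least one minus sign and no plus sign, $b_s\le a_w$. Thus (A) holds.

Suppose now that $t\not\succeq u$. Then $u=w+$ for some $w$. By (11), the functionals $h_v,h_s,h_{s\pm}$ vanish at $q$, and

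$$k_v(q)=k_s(q)=h_w(q)-1\le\rho\alpha\le-\rho/2.$$

It follows that $L_s(q)\le-1/\rho$, $P_s(q)=-\frac32$ and $Q_s(q)\le-\frac54$. Thus (B) holds. □

*Proof of Theorem 3.1* Let $T$ be an $\varepsilon$-deformation, fix $s$, and put $\gamma=T\circ p_s$ on $[-1,1]$. All constants in the symbols $O(\varepsilon)$, and all smallness conditions on $\varepsilon$, will be independent of $s$ and $T$.

Since the vectors $d_s$ are bounded, $\gamma-p_s$, $\gamma'-d_s$ and the Lipschitz constant of $\gamma'$ are $O(\varepsilon)$. The derivatives of $\mu$ of orders one to three are bounded. Therefore, by (9), the functions

$$g_-=L_{s-}\circ\gamma,\qquad g_0=\Lambda_s\circ\gamma,\qquad g_+=L_{s+}\circ\gamma$$

have Lipschitz derivatives and differ by $O(\varepsilon)$ from $(\tau+1)/\rho$, $\lambda(\tau)$ and $(\tau-1)/\rho$, respectively. The same estimate holds for their first derivatives and, almost everywhere, for their second derivatives. In view of (4), for small $\varepsilon$ each of them satisfies

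$$g'>0,\qquad g''-N(g')^2<0\quad\text{a.e.} \tag{12}$$

In particular, there are unique points $\tau_\pm$ with $g_-(\tau_-)=\beta$ and $g_+(\tau_+)=\alpha$. They satisfy $\tau_\pm=\theta_\pm+O(\varepsilon)$ and $-1<\tau_-<\tau_+<1$.

For small $\varepsilon$, the images under $\gamma$ of $[-1,\tau_-]$, $[\tau_-,\tau_+]$ and $[\tau_+,1]$ lie within distance $\delta$ of the stem of $s-$, of $Y_s$ and of the stem of $s+$, respectively. By Lemma 3.1, $\Lambda_{s\pm}\circ\gamma=g_\pm$ on the corresponding outer interval. These values lie in $[\alpha,\beta]$, since $g_\pm(\pm1)=O(\varepsilon)$. By the same lemma and (7),

$$g_0(\tau_-)=Q_s(\gamma(\tau_-))=\alpha,\qquad g_0(\tau_+)=P_s(\gamma(\tau_+))=\beta.$$

Proposition 3.1 therefore applies on all three intervals and yields

$$f\circ\gamma=\begin{cases}a_{s-}+r_{s-}\,\varphi\circ g_-&\text{on }[-1,\tau_-],\\ a_s+r_s\,\varphi\circ g_0&\text{on }[\tau_-,\tau_+],\\ a_{s+}+r_{s+}\,\varphi\circ g_+&\text{on }[\tau_+,1].\end{cases} \tag{13}$$

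We have $(\varphi\circ g)''=\varphi'(g)\,(g''-N(g')^2)$ almost everywhere. By (12), the derivative of $f\circ\gamma$ is strictly decreasing on each of the three intervals.

It remains to compare the one-sided derivatives at $\tau_\pm$. Near $\tau_+$ we have $g_0=P_s\circ\gamma$, so $g_0'=4\rho g_+'$ by (7). Likewise, $g_0'=\frac\rho2g_-'$ near $\tau_-$. By (5),

$$4\rho\, r_s\varphi'(\beta)=r_{s+}\varphi'(\alpha),\qquad \tfrac\rho2\,r_s\varphi'(\alpha)=r_{s-}\varphi'(\beta).$$

Hence the one-sided derivatives agree, and $f\circ\gamma$ is strictly concave on $[-1,1]$.

Thus $f\circ T+x^*$ is strictly concave on every $I_s$. By Lemma 2.1, each point of $C$ lies in the relative interior of one of these segments, so it is not a local minimizer. □

**Remark 3.2** For this $f$, the Lipschitz condition on $T'$ cannot be weakened to a Hölder condition of exponent $\nu<1$. Take $Tx=x+\zeta(h_s(x))d_s$, where $\zeta$ is smooth, supported near $\frac14$ and small in $C^{1,\nu}$, with $\zeta''(\frac14)$ large. Near $\tau=\frac14$,

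$$f(Tp_s(\tau))=a_s+r_s\varphi\big(\lambda(\tau+\zeta(\tau))\big).$$

At $\frac14$, this function has positive second derivative and first derivative $O(r_s)$. Subtracting the corresponding multiple of $h_s$, which is small for large $|s|$, makes $p_s(\frac14)$ a local minimizer on $C$.

### 3.3 Arbitrary Infinite-Dimensional Spaces

In a Hilbert space, Stegall's principle rules out bounded closed examples that are stable under linear perturbations. Stability under deformations alone remains possible, and is much easier to obtain.

**Proposition 3.2** *In every infinite-dimensional Banach space, there exist a closed bounded connected locally finite union of segments $C$, a bounded Lipschitz quasiconvex function $f$ and $\varepsilon>0$ such that $(\mathrm P_{T,0})$ has no local solution for any $\varepsilon$-deformation $T$.*

*Proof* Let $(e_n)_{n\ge0}$ be a normalized basic sequence with uniformly bounded biorthogonal functionals $e_n^*\in X^*$. Let $p:[1,\infty)\to X$ be affine on each $[n,n+1]$, with $p(n)=e_n$, and let $C$ be its range. The functional $e_n^*+e_{n+1}^*$ equals $1$ on $[e_n,e_{n+1}]$ and $0$ on the nonadjacent segments. So the union is closed and locally finite.

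For $n\ge1$, put $\ell_n=2e_{n-1}^*+e_n^*$. Then $\ell_n(p(\tau))$ equals $n+1-\tau$ for $|\tau-n|\le1$ and vanishes for $\tau\ge n+1$. Choose a Lipschitz function $\Gamma\le2^{3/4}$ which vanishes on $(-\infty,\frac14]$, is strictly increasing on $[\frac14,\infty)$, and equals $2^{\xi-1}$ on $[\frac12,\frac32]$. Set

$$f=\sup_{n\ge1}2^{-n}\,\Gamma\circ\ell_n .$$

Let $\gamma=T\circ p$ and $\tau\ge1$. Taking for $n$ an integer nearest to $\tau$, we get $f(\gamma(\tau))\ge2^{-\tau}(1-O(\varepsilon))$. For small $\varepsilon$, this exceeds $2^{-\tau-1/4}$, which bounds all terms with $n\ge\tau+1$ on $X$. Hence, near $\tau$, the function $f\circ\gamma$ is the maximum of the finitely many terms with $n<\tau+1$.

A term attaining this maximum at $\tau$ is positive. So $\ell_n(\gamma(\tau))>\frac14$, and therefore $\tau<n+1$ for small $\varepsilon$. The right derivative of $\ell_n\circ\gamma$ at $\tau$ is then $-1+O(\varepsilon)<0$. Thus $f(\gamma(\tau'))<f(\gamma(\tau))$ for all $\tau'>\tau$ close to $\tau$. □

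## 4 A Lower Bound for Convex Objectives

We now show that the objective in Theorem 3.1 cannot be taken convex, whatever the space and the closed locally finite union.

A set $D\subset C$ is *visually independent* in $C$ if $[x,y]\not\subset C$ for all distinct $x,y\in D$. Such sets are a classical obstruction to covering $C$ by few convex subsets, and the Cantor scheme below is a usual tool in that subject (see e.g. [12]). For convex $C$, the next theorem reduces to the Brøndsted–Rockafellar theorem [6].

**Theorem 4.1** *Let $C$ be a closed subset of a Banach space $X$ which contains no visually independent Cantor set. Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex, with $m=\inf_Cf$ finite. Let $\varepsilon,r>0$ and let $x_0\in C$ satisfy $f(x_0)<m+\varepsilon r$. Then there is $x^*\in X^*$ with $\|x^*\|\le\varepsilon$ such that $f+x^*$ has a local minimizer on $C$ belonging to $B(x_0,r)\cap\operatorname{dom}f$.*

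*Proof* Let $Z$ be the set of points $z\in C\cap\operatorname{dom}f$ for which there is $\eta\in(0,\varepsilon)$ with

$$f(z)\le f(y)+\eta\|y-z\|,\qquad\forall y\in C. \tag{14}$$

By Ekeland's principle [9], for every $y\in C\cap\operatorname{dom}f$ and every $\eta\in(0,\varepsilon)$, there is $z\in Z$ with

$$f(z)+\eta\|z-y\|\le f(y). \tag{15}$$

Taking $y=x_0$ and $\eta$ close to $\varepsilon$, we see that $Z$ meets $B(x_0,r)$.

We claim that some open set $U\subset B(x_0,r)$ meets $Z$ and satisfies

$$[y,y']\subset C,\qquad\forall y,y'\in Z\cap U. \tag{16}$$

Otherwise, every open subset of $B(x_0,r)$ meeting $Z$ contains two points of $Z$ whose segment leaves $C$. Since $C$ is closed, this open set contains disjoint closed balls centered at the two points such that no segment joining the balls lies in $C$. Repeat the choice in the interior of each ball, with radii tending to zero. The limits along the branches form a visually independent Cantor set in $C$, a contradiction.

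Consider the $\varepsilon$-Lipschitz function

$$\hat f(u)=\inf_{y\in C}\{f(y)+\varepsilon\|u-y\|\}.$$

We have $\hat f\le f$ on $C$, with equality on $Z$. The infimum can be restricted to $Z$. Indeed, (15) gives

$$f(z)+\varepsilon\|u-z\|\le f(y)+\varepsilon\|u-y\|+\frac{\varepsilon-\eta}{\eta}\,(f(y)-m),$$

and $\eta$ may be taken arbitrarily close to $\varepsilon$.

Fix $z\in Z\cap U$, a number $\eta$ as in (14), and $R>0$ with $B(z,R)\subset U$. Put $\sigma=(\varepsilon-\eta)R/(2\varepsilon)$. For $u\in B(z,\sigma)$ and $y\in C\setminus U$, (14) yields

$$f(y)+\varepsilon\|u-y\|\ge f(z)+(\varepsilon-\eta)R-\varepsilon\sigma\ge f(z)+\varepsilon\|u-z\|.$$

So, on $B(z,\sigma)$, the infimum can even be restricted to $Z\cap U$.

Let $u,u'\in B(z,\sigma)$, $y,y'\in Z\cap U$ and $\tau\in[0,1]$. By (16), the point $\tau y+(1-\tau)y'$ belongs to $C$. Convexity of $f$ and of the norm gives

$$\hat f(\tau u+(1-\tau)u')\le\tau\big(f(y)+\varepsilon\|u-y\|\big)+(1-\tau)\big(f(y')+\varepsilon\|u'-y'\|\big).$$

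Taking infima over $y$ and $y'$, we find that $\hat f$ is convex on $B(z,\sigma)$. Let $-x^*$ be a subgradient at $z$ of its restriction to this ball. Then $\|x^*\|\le\varepsilon$ and, for all $y\in C\cap B(z,\sigma)$,

$$f(y)+\langle x^*,y\rangle\ge\hat f(y)+\langle x^*,y\rangle\ge\hat f(z)+\langle x^*,z\rangle=f(z)+\langle x^*,z\rangle. \qquad\square$$

Following [1, 2], call $C$ *locally starshaped* if each $x\in C$ satisfies $[x,y]\subset C$ for all $y\in C$ close enough to $x$.

**Corollary 4.1** *Let $C$ be closed and let $f$ be lower semicontinuous and convex, with finite infimum on $C$. Suppose that, for all sufficiently small $x^*$, the function $f+x^*$ has no local minimizer on $C$ with finite value. Then there is $x\in C$ such that no relative neighborhood of $x$ in $C$ is covered by fewer than $\mathfrak c$ convex subsets of $C$. Moreover, $C$ is not locally starshaped.*

*Proof* By Theorem 4.1, $C$ contains a visually independent Cantor set $D$. Take $x\in D$. Every neighborhood of $x$ contains $\mathfrak c$ points of $D$, and no two of them are joined by a segment in $C$. □

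When $X$ has a Gâteaux smooth norm, the last assertion can also be derived from the Borwein–Preiss principle [3]. Here no assumption on $X$ is made.

**Example 4.1** The bound $\mathfrak c$ is attained. Take $C$ and $f$ from Theorem 3.1 in $c_0$. The graph of $f|_C$ is a closed bounded subset of $c_0\times\mathbb R$ and a union of $\mathfrak c$ singletons. On this graph, the linear objective $(x,\xi)\mapsto\xi$ has no local minimizer after the addition of any functional $\langle x^*,x\rangle+c\xi$ with $|c|<1$.

## 5 Applications

### 5.1 Disjunctive Programming

Consider the problem

$$(\mathrm{DP})\qquad \min\ f(x),\qquad\text{s.t. }\ \min_{j\in J}g_j(x)\le0,$$

where the $g_j$ are lower semicontinuous and quasiconvex and the inner minimum is attained at every point. Hypothesis (H) of [2] requires that, near each feasible point, the indices attaining this minimum stay in a finite set. It makes the feasible set a locally finite union of closed convex sets [2, Proposition 4.1].

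**Corollary 5.1**

(i) *If $X$ has a biorthogonal tree, there is a feasible problem* (DP) *satisfying* (H) *with the following properties. The set $J$ is countable, the $g_j$ are convex, Lipschitz and coercive, the feasible set is closed and bounded, and $f$ is bounded, Lipschitz and quasiconvex. For some $\varepsilon>0$, no objective $f\circ T+x^*$ with $T$ an $\varepsilon$-deformation admits a local solution.*

(ii) *Let $X$ be any Banach space. Suppose that the feasible set is closed, that $f$ is lower semicontinuous and convex, and that the optimal value is finite. If* (H) *holds or $\operatorname{card}J<\mathfrak c$, then $f+x^*$ admits a local solution with finite value for some arbitrarily small $x^*$.*

*Proof* (i) Use Theorem 3.1 with $J=\mathcal T$ and $g_s=(1+|s|)\operatorname{dist}(\cdot,I_s)$. On $C$, the inner minimum is attained and equals zero. At $x\notin C$, it is attained and positive, because $g_s(x)\to\infty$ as $|s|\to\infty$. Near a point of $I_t$ we have $g_t<\frac12$, while (3) gives $g_s>\frac12$ unless $s$ is $t$, its parent or one of its children. Hence (H) holds.

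(ii) This follows from Corollary 4.1. □

### 5.2 Bilevel Programming

Corollary 4.1 also applies to bilevel problems with a lower semicontinuous convex upper objective and finite value, provided that the feasible set is a closed locally finite union of convex sets. Closedness is essential, and it is not inherited from the lower level constraint set.

**Example 5.1** Let $C_1=[0,2]\times\{1\}$ and $C_2=[0,1]\times\{0\}$. Let $S(x)$ be the solution set of the lower level problem $\min\{y:(x,y)\in C_1\cup C_2\}$, and consider

$$\min\ x,\qquad\text{s.t. }\ y\in S(x),\quad 1-y\le0.$$

We have $S(x)=\{0\}$ on $[0,1]$ and $S(x)=\{1\}$ on $(1,2]$. The feasible set is therefore $(1,2]\times\{1\}$. There is no local solution, and none appears after a linear perturbation of Euclidean norm less than $1$.

In this example, all functions are affine, the two pieces are compact, and the lower level value on each piece does not depend on $x$. The hypotheses of [2, Theorem 4.3] are thus satisfied, so that statement needs an additional assumption. Its proof treats the intersection of each piece with the graph of $S$ as closed, which fails here for $C_1$. This does not affect [2, Theorem 3.1].
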